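# A Sharp Threshold for Clustering Consistency in High-dimensional Mixed Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation**: The *Gen-VariScan* model of Jha (2018) clusters $p$ covariates of mixed data type, measured on $n$ subjects, by nesting a Dirichlet process within a Poisson Dirichlet process (PDP). Its consistency theorem concerns a fixed number of covariates. It requires $p$ to exceed an unspecified sequence and gives no rate.

**Results**: We determine when the posterior recovers the partition of all $p$ covariates. Suppose that $n^{-1}\log p\to R$, that $p\ge n$, and that continuous, count or proportion data are present. We give two explicit information rates, $R_{\rm pair}$ and $R_{\rm noise}$. For $R<\min(R_{\rm pair},R_{\rm noise})$, any sequence of true partitions is recovered with exponentially small posterior error, for almost every mixing distribution. For $R>\min(R_{\rm pair},R_{\rm noise})$ this is false. The first rate is the limit for every clustering method. The second comes from the prior, and it vanishes exactly when binary data are present. It can be dropped if the true partition has few singletons or is drawn from the PDP.

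## 1 Introduction

Genomic studies record mutations, copy numbers, methylation and expression on the same patients. Grouping these covariates across platforms is a way to look for shared biological mechanisms. Such an analysis reports a partition of all the covariates, so one would like to know how many subjects are needed for the whole partition to be right.

### 1.1 Challenges in recovering the whole partition

The number of competing partitions is superexponential in $p$, and $p$ may be exponential in $n$. True clusters can have any size from $1$ to $p$, and their sizes need not resemble a draw from the prior. The law of the latent vectors is also unknown, so the marginal likelihood does not factorize over clusters.

### 1.2 Current results and their limitations

*Fixed sets of covariates*: Guha and Baladandayuthapani (2016) gave a consistency theorem for continuous data, and Jha (2018, Theorem 5.1) extended it to five data types. These are the closest results to ours. The latter says that, for some sequence $p_n$, a fixed set of covariates is co-clustered correctly as $n\to\infty$ with $p>p_n$. The rate of convergence is left there as an open problem.

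*Other Bayesian results*: Miller and Harrison (2014), Ascolani et al. (2023) and Ascolani (2026) study clustering in fixed dimension. Chandra et al. (2023) let the dimension grow with a fixed number of objects, and show that the posterior can degenerate.

*Recovery thresholds*: Sharp thresholds are known for Gaussian mixtures (Chen and Yang, 2021) and for aligning databases (Cullina et al., 2018; Dai et al., 2019; Wang and Hu, 2026). Rényi divergences occur in the alignment thresholds, as they do in ours. In those problems each cluster has one record from each database. Johndrow et al. (2018) show that very small clusters are hard to recover. None of this work treats a nested nonparametric posterior under arbitrary cluster sizes.

### 1.3 Contributions

Our contributions are as follows.

1. We prove exact recovery of the whole partition, at an exponential rate, for arbitrary cluster sizes and $p$ exponential in $n$.
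2. We show that the threshold is sharp. One cause of failure is a spurious cluster formed from true singletons. With binary data it occurs already at $p=n^2$.
3. For PDP allocations we remove the sequence $p_n$ and replace the fixed set of covariates by an exponentially large one.

Sections 2 and 3 set out the model and its posterior. Section 4 states the results and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Model

The data $X$ consist of an $n\times p$ matrix $(x_{ij})$ and the data type of each column.

### 2.1 Allocation Variable

We identify an allocation with a partition $c$ of the columns, and call its clusters blocks. If $c$ has $q$ blocks, the PDP with mass $M_1>0$ and discount $d$ gives it probability

$$\pi_d(c)=\frac{\prod_{j=1}^{q-1}(M_1+jd)}{\prod_{j=1}^{p-1}(M_1+j)}\prod_{C\in c}\ \prod_{j=1}^{|C|-1}(j-d).$$

The discount has prior $\varpi=\frac12\delta_0+\frac12U(0,1)$. We write $\pi(c)=\int\pi_d(c)\,\varpi(\mathrm dd)$.

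### 2.2 Latent Vectors

Each block $C$ has a latent vector $(\theta_{iC})_{i\le n}$. Given $G$, all the elements $\theta_{iC}$ are i.i.d. with law $G$. The prior $\nu$ of $G$ is a Dirichlet process with mass $M_2>0$ and a normal base distribution.

### 2.3 Data Types

Given the latent vectors, the entries are independent. If column $j\in C$ has type $t$, then $x_{ij}\sim K_t(\cdot\mid\theta_{iC})$, with the following kernels.

| Type | $K_t(\cdot\mid\theta)$ |
|---|---|
| Binary | Bernoulli$(\Phi(\theta))$ |
| Ordinal | category $l$ has probability $\Phi(\xi_l-\theta)-\Phi(\xi_{l-1}-\theta)$; at least three categories |
| Count | Poisson$(e^\theta)$ |
| Continuous | $N(\theta,\tau^2)$ |
| Proportion | Beta$(\mu\varphi,(1-\mu)\varphi)$ with $\mu=e^\theta/(1+e^\theta)$ |

The cut points, $\tau$ and $\varphi$ are known, and the intercepts are zero.

## 3 Posterior Inference

Let $\mathbb P_{c,G}$ be the law of $X$ given $c$ and $G$, with density $f_{c,G}$. Put $f_c=\int f_{c,G}\,\nu(\mathrm dG)$. For a true partition $c^0$, put $w(c)=\pi(c)/\pi(c^0)$. The posterior odds against $c^0$ are

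$$O(X)=\frac{\Pi(c\ne c^0\mid X)}{\Pi(c=c^0\mid X)}=\sum_{c\ne c^0}w(c)\frac{f_c(X)}{f_{c^0}(X)}.\tag{1}$$

Both $G$ and $d$ are integrated out.

## 4 Clustering Consistency

**True model.** Let $\mathcal T$ be a nonempty subset of the five types. Both $p$ and $c^0$ depend on $n$. We assume the following, as in the simulation scheme of Jha (2018).

1. The true mixing distribution $P_0$ is drawn once from $\nu$. In particular it is discrete, with i.i.d. normal atoms.
2. The column types are i.i.d. and independent of $(P_0,c^0)$. Type $t\in\mathcal T$ has probability $u_t>0$.
3. Given $P_0$ and $c^0$, the data have law $\mathbb P_{c^0,P_0}$.

We write $D$ for Kullback–Leibler divergence.

**Definition 4.1.** For a mixing distribution $G$, let

$$F_t^G=\int K_t(\cdot\mid\theta)\,G(\mathrm d\theta),\qquad F_{st}^G=\int K_s(\cdot\mid\theta)\otimes K_t(\cdot\mid\theta)\,G(\mathrm d\theta),$$

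and let $\psi_{st}(\alpha)=-\log\int(\mathrm dF_s^G\otimes \mathrm dF_t^G)^\alpha(\mathrm dF_{st}^G)^{1-\alpha}$. Define

$$R_{\rm pair}(G)=\min_{s,t\in\mathcal T}\ \max_{0\le\alpha\le1}\frac{\psi_{st}(\alpha)}{1+\alpha},\qquad R_{\rm noise}(G)=\min_{t\in\mathcal T}\ \inf_{\theta\in\mathbb R}D\big(K_t(\cdot\mid\theta)\,\|\,F_t^G\big).$$

**Fact 4.1.** *Let $G$ be nondegenerate. Then $0<R_{\rm pair}(G)<\infty$, and $R_{\rm noise}(G)=0$ if and only if $\mathcal T$ contains the binary type. For purely continuous data, $R_{\rm pair}<R_{\rm noise}$ with positive $\nu$-probability.*

**Proof.** See Appendix A.1.

**Theorem 4.2.** *Suppose that $\mathcal T$ contains the continuous, count or proportion type. Let $R>0$ and $n\le p\le e^{nR}$, and let $c^0$ be any deterministic sequence of partitions. Then*

$$\limsup_{n\to\infty}\frac1n\log\Pi(c\ne c^0\mid X)<0$$

*in each of the following cases:*

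*(a) almost surely on the event $R<\min\{R_{\rm pair}(P_0),R_{\rm noise}(P_0)\}$;*

*(b) almost surely on the event $R<R_{\rm pair}(P_0)$, if $c^0$ has at most $n/\log^2n$ singletons.*

**Proof.** See Appendices A.2–A.6.

For the converse, let $S$ be a large constant depending only on $\min_tu_t$, and put $m=\lfloor p/(S+3)\rfloor$. Let $c^\dagger$ consist of $m$ singletons, $m$ pairs and $m$ blocks of size at least $S$.

**Theorem 4.3.** *Let $n^{-1}\log p\to R\in[0,\infty)$. For almost every $P_0$, we have $\Pi(c=c^0\mid X)\to0$ in probability given $P_0$, in each of the following cases:*

*(i) $c^0$ has at least $e^{nr}$ blocks of size two, for some $r>R_{\rm pair}(P_0)$;*

*(ii) $c^0=c^\dagger$ and $R>R_{\rm noise}(P_0)$;*

*(iii) $c^0=c^\dagger$, the binary type is in $\mathcal T$, and $p\ge n^2$.*

*Moreover, let $G$ be nondegenerate and known. If $R>R_{\rm pair}(G)$, every estimator $\hat c$ has $\min_{c^0}\mathbb P_{c^0,G}(\hat c=c^0)\to0$. If $R<R_{\rm pair}(G)$, this minimum tends to one for some estimator.*

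**Proof.** See Appendix A.7.

The partition $c^\dagger$ falls under (i) when $R>R_{\rm pair}$. Thus $\min(R_{\rm pair},R_{\rm noise})$ is the exact threshold in Theorem 4.2(a). By Fact 4.1, either rate can be the smaller one. In cases (ii) and (iii), the large blocks make the discount small, so the prior expects few singletons. The posterior then gains by collecting singletons into a block with a constant latent vector.

The second obstruction disappears when the allocation comes from the PDP. Following Jha (2018), write $\chi_{\mathcal L}(c)=1$ when $c$ and $c^0$ induce the same partition of a set $\mathcal L$ of columns.

**Theorem 4.4.** *Let $\mathcal T$ be arbitrary and let $p\to\infty$ at any speed. Draw $d_0\sim\varpi$ and $c^0\sim\pi_{d_0}$, independently of $P_0$. Let $R>0$, and let $\mathcal L$ be a deterministic set of at most $e^{nR}$ columns. For almost every $(P_0,d_0)$ with $R<R_{\rm pair}(P_0)$, there is $\delta>0$ such that*

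$$\Pi(\chi_{\mathcal L}(c)=1\mid X)\ge1-e^{-\delta n}$$

*with conditional probability tending to one. Conversely, if $n^{-1}\log p\to R$, then $\Pi(c=c^0\mid X)\to0$ in probability for almost every $(P_0,d_0)$ with $d_0R>R_{\rm pair}(P_0)$.*

**Proof.** See Appendix A.8.

## 5 Conclusion/Discussion

Of order $\log p$ subjects suffice for *Gen-VariScan* to recover the entire partition, unless there are both binary data and many singletons. For arbitrary partitions we have found the exact constant. The exception is relevant to mutation data, where one posterior cluster may be a collection of unrelated covariates.

The results have limits. They concern the exact likelihood with known kernel parameters, and do not cover the working-value approximations used in computation. They hold for $\nu$-almost every $P_0$, and the null set may depend on the sequence $c^0$. They therefore do not formally contain the earlier theorem for every discrete $P_0$. The proof of Theorem 4.2 does apply to any prior $\nu$, including a point mass.

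In Theorem 4.4, $R_{\rm pair}$ is the best constant valid for all discounts. For a single $d_0>0$, we only place the threshold for the whole partition between $R_{\rm pair}$ and $R_{\rm pair}/d_0$. Its exact value remains open, as does the best exponent $\delta$.

## Appendix A: Proofs

Throughout, $n$ is large. The letters $\delta$ and $\kappa$ denote small and large positive constants, and $\Lambda$ denotes a fixed power of $n$. They may change from line to line. They may depend on the model, on $R$, and on a reference distribution $\bar G$. They never depend on the partitions or on $G$.

### A.1 Discretization and proof of Fact 4.1

Divide each sample space into finitely many intervals, along nested partitions that generate the Borel sets. For counts use $\{0\},\dots,\{k\},\{x>k\}$. For binary and ordinal data keep the categories.

At each level the cell probabilities of $K_t(\cdot\mid\theta)$ are positive on $\mathbb R$ and extend continuously to $\bar{\mathbb R}=[-\infty,\infty]$. So the discretized $F_t^G$ and $F_{st}^G$ are continuous on the compact space $\mathcal P$ of laws on $\bar{\mathbb R}$. Fix a nondegenerate $\bar G$ on $\mathbb R$, and omit the superscript when $G=\bar G$. The following hold at all sufficiently fine levels.

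**(D1)** *If $0<r<R_{\rm pair}(\bar G)$, then each pair $(s,t)$ has an $\alpha\in(0,1)$ with $\psi_{st}(\alpha)>(1+\alpha)r$.*

Indeed, along increasing $\sigma$-fields, Rényi divergences of order in $(0,1]$ increase to their value on the generated $\sigma$-field (van Erven and Harremoës, 2014).

**(D2)** *If $r<R_{\rm noise}(\bar G)$, then $\min_t\min_{\theta\in\bar{\mathbb R}}D(K_t(\cdot\mid\theta)\|F_t)>r$.*

These divergences are continuous on $\bar{\mathbb R}$ and increase with the level. By compactness it suffices to show that their limit is at least $R_{\rm noise}$ at every point. For finite $\theta$ this follows from the convergence just quoted. For binary and ordinal data it extends to $\pm\infty$ by continuity.

For the other types the limit at $\pm\infty$ is infinite, except for counts at $-\infty$, where it is $-\log F_t\{0\}$. Since $F_t\{x\}\ge\delta^{x+1}/x!$, the undiscretized divergence has limit superior at most $-\log F_t\{0\}$ as $\theta\to-\infty$. This settles the last case.

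**(D3)** *Let type $1$ be continuous, count or proportion. For any given open $U\subset\mathcal P$ containing $\bar G$, we have $\inf_{G\notin U}\|F_1^G-F_1\|_\infty>0$.*

By compactness it suffices to show that agreement at all levels forces $G=\bar G$. The shrinking end cells exclude mass at $\pm\infty$, except at $-\infty$ for counts. For continuous data, characteristic functions then identify $G$. For counts, the generating function gives the Laplace transform of $e^\theta\in[0,\infty)$. For proportions, the density times $x(1-x)^{1-\varphi}$ is the Laplace transform, in the variable $\varphi\log\frac{x}{1-x}$, of the finite measure $G(\mathrm d\mu)/\mathrm B(\mu\varphi,(1-\mu)\varphi)$.

**Proof of Fact 4.1.** The kernels are strictly stochastically increasing in $\theta$. Hence $F_{st}\ne F_s\otimes F_t$ and $R_{\rm pair}>0$. These two laws are equivalent, so $\psi_{st}$ is continuous on $[0,1]$ and $R_{\rm pair}<\infty$.

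A mixture of Bernoulli laws is Bernoulli, so binary data give $R_{\rm noise}=0$. For the other types, $F_t$ differs from every $K_t(\cdot\mid\theta)$. For ordinal data this follows from Jensen's inequality, since $v\mapsto\Phi(\Phi^{-1}(v)+\xi_2-\xi_1)$ is strictly concave. For the remaining types it follows from the proof of (D3). The limit in (D2) is then positive and lower semicontinuous on $\bar{\mathbb R}$, so its minimum is positive.

For continuous data take $\bar G=N(0,v)$ and put $\rho=v/(v+\tau^2)$. Gaussian integration gives

$$\psi(\alpha)=\tfrac12\log(1-\alpha^2\rho^2)-\tfrac\alpha2\log(1-\rho^2),\qquad R_{\rm noise}=-\tfrac12\{\rho+\log(1-\rho)\}.$$

Expanding in powers of $\rho$,

$$R_{\rm pair}\le\sum_{j\ge1}\frac{\rho^{2j}}{4j}<\sum_{j\ge2}\frac{\rho^j}{2j}=R_{\rm noise}.$$

By (D2), $R_{\rm noise}$ is lower semicontinuous in $G$. Under weak convergence of $G$, Scheffé's lemma gives pointwise convergence of $\psi$ on $[0,1]$, and concavity makes it uniform. So $R_{\rm pair}$ is continuous. The strict inequality therefore holds on a nonempty open set, and $\nu$ has full weak support. ∎

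### A.2 Tests for pairs and batches

In A.2–A.6 we treat cases (a) and (b) of Theorem 4.2 together. Fix $\bar G$ and $r$ with $R<r<R_{\rm pair}(\bar G)$. In case (a), also require $r<R_{\rm noise}(\bar G)$. Discretize so that (D1) holds, and (D2) in case (a).

Choose $\eta>0$ and an integer $J\ge2$ with $(1-1/J)(r-2\eta)>R$. Put

$$N=(J-1)\lfloor n/J\rfloor,\qquad\varepsilon=e^{-N(r-2\eta)},\qquad\text{so that}\quad e^{nR}\varepsilon\le e^{-\delta n}.$$

Let $U$ be the open set of $G$ with $|\log(F_{st}^G/F_{st})|<\eta$ on every cell, for all $s,t$.

All tests use $N$ rows. Consider two columns of types $s,t$ with joint empirical law $Q$. Call them *adjacent* if $D(Q\|F_{st})\le r$, and *distant* if $D(Q\|F_s\otimes F_t)\le2r$. Linking records by pairwise tests is classical (Fellegi and Sunter, 1969; Dai et al., 2019).

**Lemma A.1.** *No $Q$ is both adjacent and distant. Given the types, the following hold.*

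*(i) Let $G\in U$. Two columns of one block fail to be adjacent with probability at most $\varepsilon$. Two columns of different blocks fail to be distant with probability at most $\varepsilon^2$.*

*(ii) A column with i.i.d. entries from $F_t^G$ is adjacent to any given column with probability at most $\varepsilon$ if $G\in U$, and at most $e^{-\delta n}$ for every $G$.*

*(iii) In case (a), call $k_0$ columns of type $t$ unrelated if $N^{-1}\sum_iD(\hat e_i\|F_t)\le r$, where $\hat e_i$ is the empirical law of their entries in row $i$. There is a constant $k_0\ge2$ with two properties. For $G\in U$, columns from $k_0$ different blocks fail to be unrelated with probability at most $\varepsilon^{k_0}$. Columns generated from any one latent vector are unrelated with probability at most $e^{-\delta n}$.*

**Proof.** Jensen's inequality gives

$$\alpha D(Q\|F_s\otimes F_t)+(1-\alpha)D(Q\|F_{st})\ge\psi_{st}(\alpha).$$

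By (D1), an adjacent $Q$ therefore has $D(Q\|F_s\otimes F_t)\ge2r+\delta$. Its marginals satisfy $D(Q_1\|F_s)\le r$ and $D(Q_2\|F_t)\le r$. Subtracting,

$$D(Q\|Q_1\otimes F_t)\ge r+\delta,\qquad D(Q\|Q_1\otimes Q_2)\ge\delta.\tag{2}$$

We use the method of types (Csiszár and Körner, 2011). There are polynomially many empirical laws $Q$, and each has probability at most $e^{-ND(Q\|P)}$ under i.i.d. sampling from $P$. If the first column is fixed and the second is i.i.d. from $P_2$, the bound is $e^{-ND(Q\|Q_1\otimes P_2)}$, which is at most $e^{-ND(Q\|Q_1\otimes Q_2)}$. Replacing $\bar G$ by $G\in U$ costs a factor $e^{\eta N}$ for each block involved. This proves (i) and (ii).

For (iii), let $A$ bound the number of cells, and choose $k_0$ with $A\log(k_0+1)\le\eta k_0$. For independent columns under $\bar G$, the same counting gives $\mathbb E\,e^{k_0D(\hat e_i\|F_t)}\le(k_0+1)^A$. Markov's inequality and the change to $G\in U$ give the bound $\varepsilon^{k_0}$.

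Given a common latent vector, the summands are independent and bounded. By convexity and (D2), their means exceed $r+\delta$. Hoeffding's inequality finishes the proof. ∎

In case (b), put $k_0=2$.

Let type $1$ be a continuous, count or proportion type in $\mathcal T$. By (D3), there is a second discretization of this type with $\|F_1^G-F_1\|_\infty\ge3\eta_1>0$ for all $G\notin U$. Call a column of type $1$ *typical* if its empirical law in this discretization is within $2\eta_1$ of $F_1$. Put

$$U'=\{G\in U:\|F_1^G-F_1\|_\infty<\eta_1\}.$$

Such a column is typical with probability at least $1-e^{-\delta n}$ if $G\in U'$, and at most $e^{-\delta n}$ if $G\notin U$.

### A.3 Prior odds

Let $c\ne c^0$. A block $B$ of $c^0$ is *broken* if it is not a block of $c$. A block $C$ of $c$ is *new* if it is not a block of $c^0$. Let there be $a$ broken blocks and $b$ new ones. Products over $B$ and $C$ run over these blocks.

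Let $c^0$ have $q$ blocks, of which $q_2$ are not singletons. Let $q'$ and $q_2'$ be the same counts for $c$. Put

$$W=w(c)\prod_B(|B|-1)!\Big/\prod_C(|C|-1)!.$$

**Lemma A.2.** *If $\log p=O(n)$, then for any two distinct partitions*

$$W\le\Lambda^{a+b}\,\frac{q'!}{q!}\Big(\frac q{q_2}\Big)^{(q_2-q_2')_+}\max\Big\{1,\frac{\prod_B|B|}{\prod_C|C|}\Big\}.$$

*A factor with exponent zero is read as one.*

**Proof.** Uniformly in $s\ge1$ and $d\in[0,1)$,

$$g_s(d):=\prod_{j<s}(1-d/j)\asymp(1-d)^{1\{s\ge2\}}s^{-d}.$$

We remove up to two intervals from the integral defining $\pi(c)$.

If $q>n^3$, remove $[0,n^{-2}]$. Compare $d$ in this interval with $\tilde d\in[3n^{-2},4n^{-2}]$. Every factor $M_1+jd$ increases, and it at least doubles when $j\ge M_1n^2$. Each $g_s$ falls by a factor at most $e^{\kappa/n}$. Hence

$$\pi_{\tilde d}(c)/\pi_d(c)\ge2^{(q'-1-M_1n^2)_+}e^{-\kappa q'/n}.$$

This is at least $1$ if $q'\ge n^3/2$. Otherwise $a\ge q-q'>q'$, and it is at least $e^{-a}$.

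If $q_2>q_2'$, remove $[1-x,1)$, where $x=q_2/(16(q+b))$. Compare $d$ in this interval with $\tilde d\in[1-4x,1-3x]$. Then

$$\pi_{\tilde d}(c)/\pi_d(c)\ge3^{q_2'}(1-4x)^{q'}\ge3^{q_2'}e^{-q_2/2}\ge e^{-a}.$$

So $\pi(c)\le\Lambda^a\int_I\pi_d(c)\,\varpi(\mathrm dd)$, where $I$ is the remaining set. It suffices to bound $\pi_d(c)/\pi_d(c^0)$ on $I$. There $M_1+jd\ge(j+1)/\Lambda$ for $j<q$, and always $M_1+jd\le\kappa(j+1)$. Since $(q_2-q_2')_+\le a\le q$, we also have

$$(1-d)^{q_2'-q_2}\le16^ae^b(q/q_2)^{(q_2-q_2')_+}.$$

The estimate for $g_s$ now gives the claim. ∎

### A.4 A single wrong partition

Let $m_0=0$ in case (a). In case (b), let $m_0$ be the number of true singletons.

Given the types, choose a column of type $1$, the *witness*, in each true block that has one. In case (b), skip the singletons. Let $q_1$ be the number of witnesses. In each true block of size at least two, choose a *root* that is not the witness, and call all its other columns *ordinary*. A *hub* of a true block is a column adjacent to all the other columns of that block.

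Write $B_t$ for the columns of type $t$ in $B$. Let $\mathcal B$ be the event that $q_1\ge(q-m_0)n^{-1}\log^2n$ and that every true block is *balanced*:

$$\big||B_t|-u_t|B|\big|\le n\sqrt{|B|}\quad\text{for all }t.$$

On $\mathcal B$ we have $q_1\ge1$, because $q>m_0$. Also

$$\mathbb P(\mathcal B^c)\le e^{-\delta n/\log^2n}.\tag{3}$$

To see this, note that balance fails with probability at most $10pe^{-2n^2}$. If $q-m_0\le n/\log^2n$, the condition on $q_1$ fails only when $q_1=0$, which has probability $(1-u_1)^{p-m_0}$. Otherwise, use that $q_1$ dominates a Binomial$(q-m_0,u_1)$ variable.

Let $\mathcal A$ be the following event, computed from $N$ rows.

- Columns of different true blocks are distant.
- Each true block $B$ has at most $|B|/n$ columns that are not hubs, and every root is a hub.
- In case (a), any $k_0$ true singletons of the same type are unrelated.
- At most $q_1/(8k_0)$ witnesses are not typical.

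A column of $B$ fails to be a hub with probability at most $|B|\varepsilon$. So for $G\in U'$, Markov's inequality gives

$$\mathbb P_{c^0,G}(\mathcal A^c)\le(p\varepsilon)^2+(n+1)p\varepsilon+(p\varepsilon)^{k_0}+8k_0e^{-\delta n},\tag{4}$$

which is exponentially small.

Now fix $c\ne c^0$. A *class* consists of the columns of one type in one new block, so there are at most $5b$ classes. The *owner* of a nonempty class is a true block that has the most columns in it. Columns of the class are *core* if they lie in the owner, and *strays* otherwise.

Let $\sigma$ be the number of strays. It does not depend on how ties are broken. Each broken block owns a class or contains a stray, so $a\le5b+\sigma$.

**Lemma A.3.** *For every $G$,*

$$\mathbb P_{c,G}(\mathcal A\mid\text{types})\le\exp\Big(-\delta n\big[(\sigma-\kappa b-m_0)_++(b-q)_++q_11\{G\notin U\}\big]\Big).$$

**Proof.** It suffices to obtain each of the three terms separately.

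*First term.* A *trap* is a pair of ordinary columns that lie in one class but in different true blocks. In case (a), a set of $k_0$ true singletons in one class is also a trap. We claim that $j$ disjoint traps give the bound $e^{-\delta nj}$.

Condition on the latent vectors and the roots, which makes the traps independent. For a pair $y,y'$, let $z$ be the root of the true block of $y$. On $\mathcal A$, the empirical law of $(z,y)$ is adjacent and that of $(z,y')$ is distant. These two sets of laws are compact and disjoint. The difference of the two empirical laws is an average of independent, bounded, centered vectors. So Hoeffding's inequality gives $e^{-\delta n}$ for this trap. For a set of singletons, use Lemma A.1(iii). This proves the claim.

Let there be $\sigma_o$ ordinary strays and $\sigma_s$ singleton strays. A true block whose root is a stray either has an ordinary stray or owns a class. Hence $\sigma\le\sigma_s+2\sigma_o+5b$.

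Suppose a class has $x$ ordinary strays, and sort its ordinary columns by true block. At least $x-1$ of them lie outside the largest part. So the class contains at least $(x-1)/2$ disjoint traps. In total there are at least $(\sigma_o-5b)/2$ disjoint traps.

In case (a) there are also at least $\sigma_s/k_0-5b$ disjoint traps of singletons. In case (b), $\sigma_s\le m_0$. The first term follows.

*Second term.* At least $b-q$ new blocks contain only ordinary columns. Condition on all other blocks. On $\mathcal A$, a fixed column in each of these blocks is adjacent to its root. Apply Lemma A.1(ii).

*Third term.* Suppose the witnesses occupy $h$ blocks of $c$. They contain at least $q_1/k_0-2h$ disjoint traps, which suffices if $h\le q_1/(4k_0)$. Otherwise take one witness from each of the $h$ blocks. These are independent, and on $\mathcal A$ at least half of them are typical. For $G\notin U$ this has probability at most $2^he^{-\delta nh/2}$. ∎

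### A.5 The sum over wrong partitions

Lemma A.3 is too weak for a union bound. The next lemma accounts for the number of partitions, up to a power of $n$ for each new block and each stray. Put

$$Z_{b,\sigma}(G)=\sum_{c\text{ with }b\text{ new blocks}}w(c)\,\mathbb P_{c,G}(\mathcal A,\ \mathcal B,\ c\text{ has }\sigma\text{ strays}).$$

**Lemma A.4.** *For every $G$, $Z_{b,\sigma}(G)\le2^q\Lambda^{b+\sigma}$. For $G\in U$, $Z_{b,\sigma}(G)\le\Lambda^{b+\sigma}(p\varepsilon)^b$.*

**Proof.** Write $\sigma_B$ for the number of strays in $B$.

*Step 1: prior weights.* For each true block put

$$\omega_B=\frac1q+\frac{1\{|B|\ge2\}}{q_2}+\frac{|B|}p,$$

where the middle term is zero for a singleton. These weights sum to at most $3$.

Balance gives $|B|\le\Lambda(1+|B_1|)$. Also $1+|B_1|\le2^{\sigma_B}\prod(2|C|)$, where the product is over the new blocks whose class of type $1$ is owned by $B$. So the maximum in Lemma A.2 is at most $\Lambda^{b+\sigma}$. Since $q'!/q!\le2^{q+b}\,b!\,(e/q)^a$, we get

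$$W\le2^q\Lambda^{b+\sigma}\,b!\prod_B\omega_B.\tag{5}$$

Next let $\mathcal M$ be any set of $j$ broken blocks, and suppose at least $j$ new blocks are not singletons. Then $q'!/q!\le e^ap^{b-j}q^{j-a}$. Also, $q_2-q_2'$ is at most the number of broken non-singleton blocks outside $\mathcal M$. Using $1/p\le\omega_B/|B|$ for $B\in\mathcal M$, we get

$$W\le\Lambda^{b+\sigma}p^b\prod_B\omega_B\Big/\prod_{B\in\mathcal M}|B|.\tag{6}$$

*Step 2: fixing the new blocks.* From $\mathcal A\cap\mathcal B$ keep only three properties of the broken blocks:

- no adjacency joins two of them;
- each has at most $|B|/n$ non-hubs;
- each is balanced.

These properties are unaffected by relabeling columns. They imply that the broken blocks are the connected components of the adjacency graph on their union.

Fix the set of broken blocks and the ordered sizes $g_1,\dots,g_b$ of the new blocks. Consider all bijections from a reference set, divided into blocks of these sizes, onto the union of the broken blocks. Each ordered choice of new blocks arises from $\prod g_i!$ bijections. Each labeling of the reference set by true blocks arises from $\prod|B|!$ bijections.

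We may therefore fix the new blocks and sum over labelings. This turns the factor $\prod(g_i-1)!/\prod(|B|-1)!$ into $\prod|B|/\prod g_i$. Conditioning on the class sizes $\gamma_i=(\gamma_{it})_{t\in\mathcal T}$ gives

$$Z_{b,\sigma}(G)\le\frac1{b!}\sum_\gamma\prod_{i=1}^b\lambda(\gamma_i)\ \mathbb E_\gamma\Big[1_{\mathcal E}\sum_{\text{assignments}}W\prod_B|B|\Big],\tag{7}$$

where $1\le|\gamma_i|\le p$ and

$$\lambda(\gamma_i)=(|\gamma_i|-1)!\prod_t\frac{u_t^{\gamma_{it}}}{\gamma_{it}!}.$$

Under $\mathbb E_\gamma$ there are $b$ independent blocks with the given class sizes. The components of their adjacency graph play the role of true blocks. The event $\mathcal E$ says that the components satisfy the hub and balance conditions, that none equals one of the $b$ blocks, and that there are $\sigma$ strays. An assignment maps the components injectively to true blocks of the same sizes.

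*Step 3: representatives.* Call a component $B$ *solid* if it has at least $2|B|/n$ core columns. Call a nonempty class *active* if its owner is solid, and *inactive* otherwise.

A component that is not solid has $|B|\le2\sigma_B$. Hence the inactive classes contain at most $4\sigma/n$ core columns, and there are at most $4\sigma/n$ such classes. Summing $\prod\omega_B|B|$ over the assignments of these components gives at most $3^a2^\sigma$. We absorb this factor in $\Lambda^{b+\sigma}$.

In a solid component, at least half of the core columns are hubs. The same is then true in one of the classes it owns. Pick one uniformly random column from each nonempty class. With probability at least $2^{-5b-\sigma}$, all picks are core and they include a hub of every solid component.

Columns within a class are exchangeable. At the cost of a factor $2^{5b+\sigma}$ in (7), we may thus assume that the first columns of the classes have these two properties, with ties for ownership broken in their favor. Call them the *representatives*. The active classes with a common owner form a *group*.

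Sort the $b$ blocks into four kinds.

- A block is *linked* if one of its active representatives is adjacent to an active representative of another block.
- An unlinked block is *exceptional* if it has an inactive class.
- Any other block is *mixed* if it meets at least two components.
- The remaining blocks are *leaves*.

Every group has a hub among its representatives. So if a group meets two blocks, all its blocks are linked. The groups of an unlinked block are therefore confined to that block, which leaves at most $52$ possibilities per block. The groups of the linked blocks are the components of the adjacency graph on their active representatives.

Fix a *record*. It lists the kind of each block, the status of each class (empty, active or inactive), and the number $\sigma_{it}$ of strays in each class. There are at most $\kappa^{b+\sigma}$ records.

*Step 4: summing over sizes.* Fix also the grouping, the true block $B$ assigned to each group, and the numbers $\sigma_{Bt}$ of its strays of each type. The last have at most $\kappa^{b+\sigma}$ choices. Let $I_{Bt}$ be the set of $i$ such that class $(i,t)$ is in the group of $B$. Then the numbers

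$$\sum_{i\in I_{Bt}}(\gamma_{it}-\sigma_{it})+\sigma_{Bt},\qquad t\in\mathcal T,$$

must add up to $|B|$ and be balanced. We claim that, summing over all $\gamma$ that satisfy these constraints,

$$\sum_\gamma\prod_i\lambda(\gamma_i)\le\Lambda^{b+\sigma}\Big/\prod_{B\text{ solid}}|B|.\tag{8}$$

Let $u=\min_tu_t$. Ignore the blocks with $|B|<16u^{-2}(n^2+\sigma_B)$, since the product of their sizes is at most $\Lambda^{b+\sigma}$. Each remaining $B$ has at most $(3n\sqrt{|B|})^{|\mathcal T|-1}$ balanced vectors of type counts. Each such vector prescribes values

$$v_{Bt}=\sum_{i\in I_{Bt}}\gamma_{it}\ge u|B|/2.$$

A Gamma variable with integer shape in $[1,p]$ and unit scale lies in $[1/4,4p]$ with probability at least $1/2$. Hence

$$\lambda(\gamma_i)\le2\int_{1/4}^{4p}\prod_t\mathrm{Poi}(\gamma_{it};u_tz_i)\,\frac{\mathrm dz_i}{z_i},$$

where $\mathrm{Poi}(\cdot\,;z)$ is the Poisson mass function with mean $z$.

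Given the $z_i$, the sums over the sets $I_{Bt}$ are independent Poisson variables. For $t\ne1$, the prescribed value has probability at most $v_{Bt}^{-1/2}$. These factors cancel the number of balanced vectors, up to $\Lambda$ for each $B$.

For $t=1$, put $l=|I_{B1}|$ and $z=\sum_{i\in I_{B1}}z_i$. The largest of these $z_i$ is at least $z/l$. Integrating over it first gives

$$\int\mathrm{Poi}(v_{B1};u_1z)\prod_{i\in I_{B1}}\frac{\mathrm dz_i}{z_i}\le\frac{l^2(\log16p)^{l-1}}{v_{B1}}.$$

The sets $I_{B1}$ are disjoint, and each other $z_i$ contributes $\log16p$. This proves (8).

*Step 5: probabilities.* Given the record, the law of the active representatives does not depend on $\gamma$. Different groupings of the linked blocks correspond to disjoint events for these representatives, so their probabilities sum to at most one. With (5), (7) and (8), this proves the first bound of the lemma.

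Now let $G\in U$, and let there be $\ell_1$ linked blocks and $\ell_2$ leaves.

*Linked blocks.* They are spanned by a forest of adjacencies between representatives, with no isolated block. Counting the types at the ends of each edge, there are at most $(25\ell_1)^{\ell_1}$ such forests. Reveal the blocks along each tree. By Lemma A.1, the first edge has probability at most $\varepsilon^2$, and each further edge has conditional probability at most $\varepsilon$. So the probabilities of the groupings of the linked blocks sum to at most $(25\ell_1\varepsilon)^{\ell_1}$.

*Mixed blocks.* A mixed block $i$ has two consecutive columns that are not adjacent. This has probability at most $|\gamma_i|\varepsilon$, independently of the other blocks. If $B(i)$ is the largest owner of its classes, then

$$|\gamma_i|\le5|B(i)|\,2^{\sum_t\sigma_{it}}.$$

The blocks $B(i)$ are distinct, and mixed blocks are not singletons. We may thus take $\mathcal M=\{B(i)\}$ in (6), which cancels the factors $|B(i)|$.

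*Leaves.* Condition on all blocks that are not leaves. Let the *pool* consist of their columns that neither equal nor are adjacent to any of their active representatives. Every core column of an active class equals, or is adjacent to, a hub representative of its group. So the pool has at most $\sigma+4\sigma/n\le2\sigma$ columns.

A leaf is a proper subset of a component $B$, and it contains all the representatives lying in $B$. Any column of $B$ outside this leaf is therefore in the pool. That column is adjacent to the hub representative in the leaf. By Lemma A.1(ii), the conditional probability that every leaf has such an adjacency is at most $(10\sigma\varepsilon)^{\ell_2}$.

There are at most $4\sigma/n$ exceptional blocks. Combining these bounds with (6)–(8),

$$Z_{b,\sigma}(G)\le\Lambda^{b+\sigma}p^b\,\varepsilon^{\,b-4\sigma/n}\max_{\ell_1+\ell_2\le b}\frac{\ell_1^{\ell_1}\sigma^{\ell_2}}{b!}.$$

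The maximum is at most $e^{b+\sigma}$, and $\varepsilon^{-4\sigma/n}\le e^{4r\sigma}$. ∎

### A.6 Proof of Theorem 4.2

We combine Lemmas A.3 and A.4 through the Loomis–Whitney inequality in the form of Finner (1992). It concerns a product of $J$ probability spaces. If the event $\mathcal A_h$ does not depend on coordinate $h$, for each $h$, then

$$\mathbb P\Big(\bigcap_{h=1}^J\mathcal A_h\Big)\le\prod_{h=1}^J\mathbb P(\mathcal A_h)^{1/(J-1)}.$$

Take $J$ disjoint sets of $\lfloor n/J\rfloor$ rows. Let $\mathcal A_h$ be the event $\mathcal A$ computed from all these sets except the $h$th, and put $\mathcal A^*=\bigcap_h\mathcal A_h$. Given $c$, $G$ and the types, the rows are i.i.d. Hence

$$\mathbb P_{c,G}(\mathcal A^*\mid\text{types})\le\mathbb P_{c,G}(\mathcal A\mid\text{types})\cdot\mathbb P_{c,G}(\mathcal A\mid\text{types})^{1/(J-1)}.$$

We bound the second factor by Lemma A.3 and sum the first by Lemma A.4. Write

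$$T(G)=\sum_{c\ne c^0}w(c)\,\mathbb P_{c,G}(\mathcal A^*\cap\mathcal B).$$

For $G\in U$,

$$T(G)\le\sum_{b\ge1,\ \sigma\ge0}\Lambda^{b+\sigma}(p\varepsilon)^be^{-\delta n(\sigma-\kappa b-m_0)_+}.$$

This is exponentially small in $n$, because $p\varepsilon$ is and $m_0\log n=o(n)$.

For $G\notin U$, let $\underline q=\max\{1,(q-m_0)n^{-1}\log^2n\}$, which is at most $q_1$ on $\mathcal B$. Then

$$T(G)\le2^qe^{-\delta n\underline q}\sum_{b,\sigma}\Lambda^{b+\sigma}e^{-\delta n[(\sigma-\kappa b-m_0)_++(b-q)_+]}\le\Lambda^{q+m_0}e^{-\delta n\underline q}.$$

This is also exponentially small, because $q+m_0\le3\underline q\,n/\log^2n$.

We now change measure as in Schwartz (1965). Under the true model $X$ has density $f_{c^0}$, so (1) gives

$$\mathbb E\big[O(X)1_{\mathcal A^*\cap\mathcal B}\big]\le\int T(G)\,\nu(\mathrm dG)\le e^{-\delta n}.$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely $O(X)1_{\mathcal A^*\cap\mathcal B}\le e^{-\delta n/2}$ for all large $n$. By (3) and (4), almost surely on $\{P_0\in U'\}$ the event $\mathcal A^*\cap\mathcal B$ holds for all large $n$. The conclusion therefore holds on $\{P_0\in U'\}$.

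Every $\bar G$ satisfying the rate condition has such a neighborhood $U'$. Countably many of them cover all such $\bar G$. ∎

### A.7 Proof of Theorem 4.3

Let $O_G(X)$ be the odds (1) with $f_{c,G}$ in place of $f_c$. Under the true model, $O(X)=\mathbb E[O_{P_0}(X)\mid X]$. Put $\mathcal F=\{O_{P_0}(X)\ge n^2\}$. Then $O(X)\ge n^2\,\mathbb P(\mathcal F\mid X)$, and so

$$\mathbb E[1_{\mathcal F}\,\Pi(c^0\mid X)]\le n^{-2}.$$

Hence $1_{\mathcal F}\Pi(c^0\mid X)\to0$ almost surely. It suffices to prove that $\mathbb P(\mathcal F\mid P_0)\to1$. From here on we condition on $P_0$, and the laws $F_t,F_{st}$ refer to $P_0$ and are not discretized.

**Case (i).** Choose $r'\in(R_{\rm pair},r)$, and let $(s,t)$ attain the minimum in $R_{\rm pair}$. For a true pair of these types, let $V$ be the sum over rows of $\log\{\mathrm dF_{st}/\mathrm d(F_s\otimes F_t)\}$. Cramér's theorem, which on $\mathbb R$ needs no moment assumption (Cerf and Petit, 2011), gives

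$$\lim\frac1n\log\mathbb P(V\le nr')=-\sup_{\alpha\ge0}\{\psi_{st}(\alpha)-\alpha r'\}\ge-R_{\rm pair}.$$

The inequality holds because $\psi_{st}(\alpha)\le(1+\alpha)R_{\rm pair}$ on $[0,1]$, and $\psi_{st}(\alpha)\le0$ for $\alpha\ge1$.

The true pairs are independent. So with probability tending to one, some true pair has types $(s,t)$ and $V\le nr'$. Let $c$ split this pair. Lemma A.2, with the two partitions exchanged, gives $w(c)\ge q/\Lambda$. Therefore $O_{P_0}\ge e^{n(r-r')}/\Lambda\ge n^2$.

**Cases (ii) and (iii).** Put $u=\min_tu_t$ and $d_1=u/16$. For $d>d_1$ and $d'\in[d_1/4,d_1/2]$,

$$\frac{\pi_d(c^\dagger)}{\pi_{d'}(c^\dagger)}\le\Big[(4/d_1)^3\prod_{j<S}\Big(1-\frac{d_1}{2j}\Big)\Big]^m\le\big[(4/d_1)^3S^{-d_1/2}\big]^m.$$

Choose $S$ so that the last bracket is less than one. Given $c^\dagger$, the discount is then at most $d_1$ with probability tending to one. Put $h=\lceil n^{7/4}\rceil$. If $c$ merges $h$ singletons of $c^\dagger$ into one block, it follows that

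$$w(c)\ge\frac{(h-2)!}{4(4d_1m)^h}.\tag{9}$$

We next choose a type $t$ and an atom $\theta_0$ of $P_0$. For a singleton $j$ of type $t$, let $L_j$ be the likelihood ratio of $K_t(\cdot\mid\theta_0)^{\otimes n}$ to $F_t^{\otimes n}$ at column $j$. For other singletons put $L_j=0$. We shall find i.i.d. variables $0\le Y_j\le L_j$ with

$$\mathbb EY_j\to u_t,\qquad h\,\mathbb EY_j^2=o(m),\qquad n\log P_0\{\theta_0\}=o(h).\tag{10}$$

In case (ii), fix any atom $\theta_1$ and write

$$D(K_t(\cdot\mid\theta)\|F_t)=D(K_t(\cdot\mid\theta)\|K_t(\cdot\mid\theta_1))+\mathbb E_\theta\log\frac{\mathrm dK_t(\cdot\mid\theta_1)}{\mathrm dF_t}.$$

The first term is continuous in $\theta$. The logarithm in the second is at most $-\log P_0\{\theta_1\}$, so that term is upper semicontinuous by Fatou's lemma. The atoms are almost surely dense. We can therefore choose $t$, an atom $\theta_0$ and a number $r$ with $D(K_t(\cdot\mid\theta_0)\|F_t)<r<R$. Take $Y_j=L_j1\{L_j\le e^{nr}\}$. The law of large numbers gives $\mathbb EY_j\to u_t$, and $\mathbb EY_j^2\le e^{nr}$. So (10) holds.

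In case (iii), let $t$ be binary and define $\theta^*$ by $\Phi(\theta^*)=F_t\{1\}$. Use the stick-breaking construction of $P_0$ (Sethuraman, 1994). Its atoms are i.i.d. normal, and its $k$th weight is almost surely $e^{-k/M_2+o(k)}$.

By the Borel–Cantelli lemma, the first $\lfloor n^{2/3}\rfloor$ atoms are eventually $n^{-1/2}$-dense in any given bounded interval. So there is an atom with $|\theta_0-\theta^*|\le n^{-1/2}$ and $-\log P_0\{\theta_0\}=O(n^{2/3})$. Take $Y_j=L_j$. Then $\mathbb EY_j=u_t$ and $\mathbb EY_j^2\le(1+O(1/n))^n=O(1)$. Since $p\ge n^2$, (10) holds again.

By (10), $\sum_jY_j=(u_t+o_P(1))m$. The sum of the $h$ largest $Y_j$ is at most $(h\sum_jY_j^2)^{1/2}=o_P(m)$. Choosing indices one at a time, with probability tending to one,

$$h!\sum_{|A|=h}\ \prod_{j\in A}Y_j\ge(um/2)^h.$$

Merging the singletons in $A$ multiplies the likelihood by at least $P_0\{\theta_0\}^n\prod_{j\in A}Y_j$. With (9) and (10), this gives

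$$O_{P_0}\ge P_0\{\theta_0\}^n\,\frac{2^h}{4h^2}\ge n^2.$$

**General estimators.** Let $R>R_{\rm pair}(G)$. Draw an integer $j$ uniformly from $[p/8,p/4]$. Then draw $c^0$ uniformly among the partitions with $j$ pairs and $p-2j$ singletons. Unless $j$ takes its least value, splitting a pair multiplies this prior probability by

$$\frac{(p-2j+2)(p-2j+1)}{2j}\ge\frac p2.$$

By the argument of case (i), the posterior mass of $c^0$ under this prior tends to zero in probability. For any estimator and any $x>0$, the probability that $\hat c=c^0$ while this mass is at most $x$ is itself at most $x$. So the average success probability tends to zero.

If $R<R_{\rm pair}(G)$, apply A.2 with $\bar G=G$ and a slightly larger $R$. Estimate $c^0$ by the components of the adjacency graph. By Lemma A.1(i), the error probability is at most $(p\varepsilon)^2+p\varepsilon$. ∎

### A.8 Proof of Theorem 4.4

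The true model now coincides with the prior, which permits an argument in the style of Doob (1949). Fix $\bar G$ with $R<R_{\rm pair}(\bar G)$, and take the pair test and the set $U$ of A.2. Let $\hat c$ be the partition of $\mathcal L$ into the components of the adjacency graph on $\mathcal L$. For $G\in U$, it differs from $c^0|_{\mathcal L}$ with probability at most

$$(|\mathcal L|\varepsilon)^2+|\mathcal L|\varepsilon\le e^{-\delta n}.$$

By (2), no discretized $F_{st}$ is a product law. Choose $\eta_2>0$ with two properties. Each $F_{st}$ is more than $3\eta_2$ from every product law in sup norm. Also, $\max_{s,t}\|F_{st}^G-F_{st}\|_\infty<3\eta_2$ implies $G\in U$. Let $U''$ be the set of $G$ for which this maximum is less than $\eta_2$.

Let $\mathcal H$ be the event that, for every $(s,t)$, two of the first $\min(n,p)$ columns have these types and have joint empirical law within $2\eta_2$ of $F_{st}$. The rows of any two such columns are i.i.d., either from $F_{st}^G$ or from a product law. So for $G\notin U$, Hoeffding's inequality gives $\mathbb P_{c,G}(\mathcal H)\le e^{-\delta n}$ for all $c$. Therefore

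$$\mathbb E\big[1_{\mathcal H}\,\Pi(c|_{\mathcal L}\ne\hat c\mid X)\big]=\mathbb P(\mathcal H,\ c^0|_{\mathcal L}\ne\hat c)\le2e^{-\delta n}.$$

Almost surely, the variable inside the expectation is thus at most $e^{-\delta n/2}$ for all large $n$.

Now condition on $d_0$ and on $P_0\in U''$. Under the PDP, the block of the first column has positive limiting frequency. With probability tending to one, it contains two columns of every type among the first $\min(n,p)$ columns. So $\mathcal H$ holds and $\hat c=c^0|_{\mathcal L}$, with probability tending to one. Covering by countably many sets $U''$ proves the first assertion.

For $d_0>0$, the number of blocks of size two, divided by $p^{d_0}$, converges almost surely to a positive limit along an infinite PDP partition (Pitman, 2006, Section 3.3). The converse follows from Theorem 4.3(i) and Fubini's theorem. ∎
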